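# A Short Proof of the Regret Bound for Linear Bandits with Heavy-Tailed Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic linear bandits whose noise has $(1+\epsilon)$-th absolute moment at most $\upsilon$, where $\epsilon\in(0,1]$. The main theorem of Tajdini, Scarlett and Jamieson bounds the regret by a moment-based design value of the action set, and implies the rate $\widetilde O\big(d^{\frac{1+3\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}}\big)$. Their proof combines a schedule of phases, a concentration theorem for robust means, and a minimum-distance regression. We prove the same action-set-dependent bound without any of the three. Each arm keeps one running sum and is dropped when it trails the leader by a fixed amount. The analysis takes about a page, rests on one scalar inequality and Ville's inequality, and gives explicit constants independent of $\epsilon$. The same lemmas also prove the bound for the original algorithm. For the dimension-dependent rate alone, we give a still shorter proof that uses neither experimental design nor concentration.

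## 1 Introduction

In a stochastic linear bandit, a learner repeatedly chooses a feature vector and observes a noisy linear function of it. When the noise has only a moment of order $1+\epsilon$, a single observation can dominate an empirical average, and the usual least-squares confidence intervals fail.

The standard remedy is to place a robust estimator inside an algorithm built for light tails. Tajdini, Scarlett and Jamieson [TSJ25] did this with phased elimination. Their algorithm, MED-PE, improved the known dependence on the dimension, and its guarantee reflects the geometry of the action set.

We show that this guarantee needs no separate estimation stage. With a suitable step size, a running sum of truncated estimates stays close to its target for the whole horizon, so one elimination threshold serves in every round.

### 1.1 Problem Statement

Write $p=1+\epsilon\in(1,2]$. The action set $\mathcal A\subset\mathbb R^d$ has $n\ge2$ elements, and the horizon is $T\ge2$. Infinite sets are treated in Remark 2. The mean rewards are $\mu(a)=a^\top\theta^*$, where $\|\theta^*\|_2\le b$ and $\|\mu\|_\infty:=\max_{a\in\mathcal A}|\mu(a)|\le1$.

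In round $t$ the learner chooses $x_t\in\mathcal A$ and observes $y_t=\mu(x_t)+\eta_t$. Given the past and $x_t$, the noise $\eta_t$ has mean zero and $p$-th absolute moment at most $\upsilon$. This includes the independent noise of [TSJ25]. By convexity,
$$\mathbb E\big[|y_t|^p\,\big|\,\text{past},x_t\big]\le\sigma:=2^\epsilon(1+\upsilon).$$
Fix an optimal arm $a^*$, let $\Delta(a)=\mu(a^*)-\mu(a)$, and define the regret $R_T=\sum_{t=1}^T\Delta(x_t)$. We write $\mathbb E_t$ for expectation given the first $t-1$ rounds.

We use the design criterion of [TSJ25]. Fix $\beta>0$ and $\gamma=T^{-2\epsilon/p}$. For a distribution $\lambda$ on a nonempty set $\mathcal V\subseteq\mathcal A$, let $A(\lambda)=\gamma I+\mathbb E_{x\sim\lambda}[xx^\top]$ and
$$M(\lambda;\mathcal V)=\max_{a\in\mathcal V}\Big\{\mathbb E_{x\sim\lambda}\big|a^\top A(\lambda)^{-1}x\big|^p+\beta^p\|a\|^p_{A(\lambda)^{-1}}\Big\}.$$
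Let $\lambda_{\mathcal V}$ be a minimizer, let $M_{\mathcal V}$ be the minimum, and put $M^*=\max_{\mathcal V}M_{\mathcal V}$. The minimum is zero only for $\mathcal V=\{0\}$. In that case we set $M_{\mathcal V}:=M_{\mathcal A}$ to avoid division by zero, which leaves $M^*$ unchanged.

Our target is [TSJ25, Theorem 3], which gives constants $C_0,C_1$ for which MED-PE satisfies
$$\mathbb E R_T\le\Big(C_0\,\frac b\beta+C_1(1+\upsilon)^{1/p}\log(nT\log^2T)^{\epsilon/p}\Big)(M^*T)^{1/p}.\tag{1}$$

### 1.2 Contributions

- **A phase-free proof.** Theorem 1 attains (1) for every $\epsilon\in(0,1]$, every $\beta>0$ and every finite action set. Like MED-PE, our algorithm needs to know neither $b$ nor $M^*$.
- **The original algorithm.** Theorem 2 proves (1) for MED-PE itself. The additional steps, in Appendix A, serve only to handle its phases and its estimator.
- **A direct proof of the dimension bound.** Theorem 3 obtains the rate $\sqrt d\,(\log n)^{\epsilon/p}T^{1/p}$ from a single potential argument.

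Table 1 compares the proofs. We do not revisit the lower bounds of [TSJ25].

**Table 1.** Ingredients of the proofs, beyond the mean and moment of a one-sample estimate. The factor $T^{1/p}$, logarithms, and the dependence on $\upsilon,b,\beta$ are omitted.

| Paper | Bound | Ingredients |
|---|---|---|
| [TSJ25] | $(M^*)^{1/p}$ | cited robust-mean theorem, minimum-distance fit, union bound over phases, elimination argument, sum over phases with an optimized cutoff |
| Theorem 1 | $(M^*)^{1/p}$ | inequality (2), Ville's inequality, elimination argument |
| [ZIL25] | $\sqrt d$ | clipping with a bonus, added exploration, stability analysis of follow-the-regularized-leader |
| Theorem 3 | $\sqrt d$ | inequality (2) with a bonus, exponential-weights potential |

### 1.3 Related Work

Bubeck, Cesa-Bianchi and Lugosi [BCL13] studied multi-armed bandits under a $(1+\epsilon)$-moment condition, and [MY16, SYKL18, XWWZ20] treated linear rewards. MED-PE extends the finite-variance method of Camilleri, Katz-Samuels and Jamieson [CKJ21]. Our one-sample estimate and the calculation in Lemma 1 come from [CKJ21, TSJ25].

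The other tools also have precedents. Dropping a population whose cumulative sum falls behind goes back to Paulson [Pau64]; see [EMM06] for successive elimination in bandits. Inequality (2) is an instance of Catoni's influence-function method [Cat12], extended to $p<2$ in [CJLX21]. It was combined with varying step sizes and Ville's inequality in [WR22, BFLS22]. Lemma 3 condenses the usual argument for elimination under unknown bias [LSW20, CKJ21, TSJ25]. Our contribution to Theorem 1 is to combine these tools with a step size that removes the phases at no logarithmic cost.

The closest predecessor of Theorem 3 is due to Zhao, Ito and Li [ZIL25], who prove that rate even for adversarial losses. The idea of offsetting truncation by a moment bonus is theirs. Their framework mixes in an exploration distribution, as does the later kernel method of [ZQSJ26]. We avoid this by giving a fixed optimistic gain to any arm whose bonus is large.

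## 2 Proposed Algorithm and Upper Bounds

Let $\psi(z)=z\,\mathbb I\{|z|\le1\}$ and $L=\log(2nT)$.

> **Algorithm 1: Elimination by running sums**
>
> Start with $\mathcal A_1=\mathcal A$ and $S_0\equiv0$. For $t=1,\dots,T$:
>
> 1. Draw $x_t\sim\lambda_{\mathcal A_t}$ and observe $y_t$.
> 2. For each $a\in\mathcal A_t$, set $Z_t(a)=a^\top A(\lambda_{\mathcal A_t})^{-1}x_ty_t$ and
> $$S_t(a)=S_{t-1}(a)+\psi\big(\alpha_tZ_t(a)\big),\qquad\alpha_t=\bigg(\frac{L}{2\sigma M_{\mathcal A_t}\sqrt{tT}}\bigg)^{1/p}.$$
> 3. Set $\mathcal A_{t+1}=\big\{a\in\mathcal A_t:\ S_t(a)\ge\max_{a'\in\mathcal A_t}S_t(a')-8L\big\}$.

The heavy tails are handled by the inequality
$$e^{\psi(z)}\le1+z+|z|^p\qquad(z\in\mathbb R).\tag{2}$$
For $|z|\le1$, it follows from $e^z\le1+z+z^2$ and $z^2\le|z|^p$. For $|z|>1$, the left side is $1$ and $z+|z|^p\ge0$.

We also use Ville's inequality [Vil39]: a nonnegative supermartingale that starts at $1$ ever reaches a level $c>0$ with probability at most $1/c$.

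Throughout, we abbreviate
$$m=(M^*)^{1/p},\qquad\zeta=\sqrt\gamma\,b\,m/\beta,\qquad\Lambda=(1+\upsilon)^{1/p}\,m\,L^{\epsilon/p}\,T^{1/p}.$$
Note that $m\le\Lambda$ and $T\zeta=(b/\beta)(M^*T)^{1/p}$. The first lemma says that one pull gives a nearly unbiased sample of every active arm.

**Lemma 1.** *Let $x\sim\lambda_{\mathcal V}$, let $y$ be its reward, and put $Z(a)=a^\top A(\lambda_{\mathcal V})^{-1}xy$. For every $a\in\mathcal V$, conditionally on the past,*
$$\mathbb E|Z(a)|^p\le\sigma M_{\mathcal V},\qquad|\mathbb EZ(a)-\mu(a)|\le\zeta.$$
*Moreover, $\|\mu\|_\infty\le m\|\mu\|_\infty+\zeta$, so every gap is at most $2m+2\zeta$.*

*Proof.* The moment bound follows by conditioning on $x$. With $A=A(\lambda_{\mathcal V})$, we have $\mathbb EZ(a)=a^\top A^{-1}(A-\gamma I)\theta^*$. Cauchy–Schwarz and $A\succeq\gamma I$ give
$$|\mathbb EZ(a)-\mu(a)|=\gamma|a^\top A^{-1}\theta^*|\le\sqrt\gamma\,b\,\|a\|_{A^{-1}}\le\zeta.$$
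For the last claim, take $\mathcal V=\mathcal A$. Jensen's inequality gives $|\mathbb EZ(a)|=|\mathbb E[a^\top A^{-1}x\,\mu(x)]|\le m\|\mu\|_\infty$. ∎

Now define
$$H_t=\sum_{s\le t}\alpha_s,\qquad\widehat\mu_t=S_t/H_t,\qquad r_t=2L/H_t.$$

**Lemma 2.** *With probability at least $1-1/T$, we have $|\widehat\mu_t(a)-\mu(a)|\le r_t+\zeta$ for all $t\le T$ and all $a\in\mathcal A_t$.*

*Proof.* Fix an arm $a$ and a sign $\pm$. Write $Z_t=Z_t(a)$, with $Z_t=0$ once $a\notin\mathcal A_t$. Both $\mathcal A_t$ and $\alpha_t$ are determined before round $t$, so Lemma 1 gives
$$\mathbb E_t|\alpha_tZ_t|^p\le v_t:=\frac{L}{2\sqrt{tT}},\qquad\text{where}\quad\sum_{t\le T}v_t\le L.$$
Since $\psi$ is odd, (2) and $1+w\le e^w$ give $\mathbb E_te^{\pm\psi(\alpha_tZ_t)}\le e^{\pm\alpha_t\mathbb E_tZ_t+v_t}$. Hence
$$\exp\sum_{s\le t}\Big(\pm\big(\psi(\alpha_sZ_s)-\alpha_s\mathbb E_sZ_s\big)-v_s\Big)$$
is a nonnegative supermartingale starting at $1$. It reaches $e^L$ with probability at most $1/(2nT)$.

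There are $2n$ choices of arm and sign. Thus, with probability at least $1-1/T$,
$$\Big|S_t(a)-\sum_{s\le t}\alpha_s\mathbb E_sZ_s(a)\Big|\le2L\qquad\text{for all }t\le T,\ a\in\mathcal A_t.$$
An arm in $\mathcal A_t$ was active in all earlier rounds, so by Lemma 1 the sum is within $H_t\zeta$ of $H_t\mu(a)$. Divide by $H_t$. ∎

The next lemma is deterministic and holds for any estimates.

**Lemma 3.** *Let $\mathcal A_1=\mathcal A$ and $\xi\ge0$. Suppose that for every $j\le k$ we have $r_j\ge0$, $|\widehat\mu_j-\mu|\le r_j+\xi$ on $\mathcal A_j$, and*
$$\mathcal A_{j+1}=\Big\{a\in\mathcal A_j:\ \widehat\mu_j(a)\ge\max_{\mathcal A_j}\widehat\mu_j-4r_j\Big\}.$$
*Then $\Delta(a)\le6r_k+4\xi$ for every $a\in\mathcal A_{k+1}$.*

*Proof.* If $a^*\in\mathcal A_k$, then $\widehat\mu_k(a^*)-\widehat\mu_k(a)\le4r_k$, so $\Delta(a)\le6r_k+2\xi$.

Otherwise, some step $j<k$ removed $a^*$ and kept $a$. No estimate at that step exceeds $\widehat\mu_j(a^*)$ by more than $2r_j+2\xi$, so the removal forces $r_j<\xi$. Since $\widehat\mu_j(a)>\widehat\mu_j(a^*)$, we get $\Delta(a)\le2r_j+2\xi\le4\xi$. ∎

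**Theorem 1.** *Algorithm 1 satisfies*
$$\mathbb ER_T\le4T\zeta+100\Lambda=\Big(4\,\frac b\beta+100(1+\upsilon)^{1/p}\log(2nT)^{\epsilon/p}\Big)(M^*T)^{1/p}.$$

*Proof.* For $s\le t\le T$, the relations $M_{\mathcal A_s}\le M^*$, $2\sigma=2^p(1+\upsilon)$ and $p\le2$ give
$$\alpha_s\ge\frac{L}{2\Lambda}\Big(\frac Tt\Big)^{1/(2p)}\ge\frac{L}{2\Lambda}\Big(\frac Tt\Big)^{1/4}.$$
Therefore $r_t\le4\Lambda T^{-1/4}t^{-3/4}$, and $\sum_{t\le T}r_t\le16\Lambda$.

After division by $H_t$, step 3 of the algorithm is the rule in Lemma 3. On the event of Lemma 2, it follows that $\Delta(x_{t+1})\le6r_t+4\zeta$ for $1\le t<T$. In round 1, and in every round if the event fails, we use the gap bound $2m+2\zeta$ from Lemma 1. Thus
$$R_T\le2m+96\Lambda+4T\zeta+2mT\,\mathbb I\{\text{the event fails}\}.$$
Take expectations and use $m\le\Lambda$. ∎

This gives (1): the factor $\log(2nT)$ is at most $\log(nT\log^2T)$ for $T\ge5$, and is within an absolute constant factor of it for $2\le T\le4$. The original algorithm obeys the same bound with larger constants.

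**Theorem 2.** *MED-PE with the truncated mean satisfies $\mathbb ER_T\le8T\zeta+2300\Lambda$.*

The proof is in Appendix A.

**Remark 1 (Why phases are unnecessary).** With step sizes proportional to $t^{-c}$, the proof involves two sums: $\sum_t t^{-cp}$ for the deviations and $\sum_t t^{c-1}$ for the regret. A constant step ($c=0$) makes the second sum harmonic. The usual truncation schedule ($c=1/p$) makes the first one harmonic. Any exponent strictly between them avoids both logarithms, and Algorithm 1 uses the midpoint.

**Remark 2 (Infinite sets and kernels).** Let $\mathcal A$ be compact. It lies in the unit ball of the following norm on its span:
$$\|v\|=\sup\Big\{|v^\top\theta|:\ \max_{x\in\mathcal A}|x^\top\theta|\le1\Big\}.$$
By comparing volumes, a maximal $1/T$-separated subset of $\mathcal A$ has at most $(1+2T)^d$ points. Playing on this subset adds at most $1$ to the regret and gives $\log n\le d\log(1+2T)$. Theorems 1 and 2 also apply to a finite subset of a Hilbert space, by passing to its span.

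To obtain a bound in terms of $d$, we use the Kiefer–Wolfowitz argument [KW60].

**Lemma 4.** *If $\beta=1$, then $M^*\le2d^{p/2}$.*

*Proof.* Given $\mathcal V$, let $\lambda$ maximize $\log\det A(\lambda)$ over distributions on $\mathcal V$, and write $A=A(\lambda)$. The derivative toward the point mass at any $a\in\mathcal V$ is nonpositive, so $\|a\|_{A^{-1}}^2\le\operatorname{Tr}\big(A^{-1}(A-\gamma I)\big)\le d$. Jensen's inequality and $\mathbb E_\lambda[xx^\top]\preceq A$ give $\mathbb E_\lambda|a^\top A^{-1}x|^p\le\|a\|^p_{A^{-1}}$. ∎

Theorems 1 and 2, Lemma 4 and Remark 2 now yield the rates of [TSJ25].

**Corollary 1.** *Let $b,\upsilon=O(1)$ and $\beta=1$. With $n$ arms, both algorithms have expected regret $O\big(\sqrt d\,\log(nT)^{\frac\epsilon{1+\epsilon}}T^{\frac1{1+\epsilon}}\big)$. On a compact action set, discretized as in Remark 2, they have expected regret $\widetilde O\big(d^{\frac{1+3\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}}\big)$.*

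**Computational complexity.** Algorithm 1 keeps one score per arm and solves no regression problem. However, it needs a new design whenever the active set changes, up to $\min(n,T)$ designs in total. MED-PE needs only one per phase.

### 2.1 The Dimension Bound Without Experimental Design

The rates in Corollary 1 can also be obtained directly from (2), without Lemmas 1–4. Assume that $\mathcal A$ spans $\mathbb R^d$, passing to its span if necessary, and set
$$\alpha=\Big(\frac{\log n}{\sigma d^{p/2}T}\Big)^{1/p}.$$

> **Algorithm 2: Exponential weights with optimistic gains**
>
> In round $t$, draw $x_t\sim q_t$, where $q_t(a)\propto\exp\sum_{s<t}g_s(a)$, and observe $y_t$. With $Q_t=\mathbb E_{x\sim q_t}[xx^\top]$, set
> $$z_t(a)=\alpha\,a^\top Q_t^{-1}x_ty_t,\qquad c_t(a)=\sigma\alpha^p\|a\|^p_{Q_t^{-1}},$$
> $$g_t(a)=\begin{cases}\psi(z_t(a))+c_t(a)&\text{if }c_t(a)\le1,\\ \alpha&\text{otherwise.}\end{cases}$$

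In the second case the arm is too poorly observed to estimate, so it is credited with the largest possible mean reward.

**Theorem 3.** *Algorithm 2 satisfies $\mathbb ER_T\le8\sigma^{1/p}\sqrt d\,(\log n)^{\epsilon/p}\,T^{1/p}$.*

*Proof.* The claimed bound equals $8(\log n)/\alpha=8\alpha^\epsilon\sigma d^{p/2}T$. If $\alpha>1$, this exceeds the trivial bound $2T$, so assume $\alpha\le1$.

Fix $t$ and $a$, and drop them from the notation. We have $\mathbb E_tz=\alpha\mu$. Conditioning on $x_t$ and applying Jensen's inequality gives $\mathbb E_t|z|^p\le c$. We claim that
$$\mathbb E_tg\ge\alpha\mu,\qquad\mathbb E_te^g\le1+\alpha\mu+7c.\tag{3}$$
If $c>1$, both statements follow from $g=\alpha\le1$ and $|\mu|\le1$. If $c\le1$, the first follows from $\psi(z)\ge z-|z|^p$. For the second, (2) and $e^c\le1+2c$ give
$$\mathbb E_te^g\le(1+2c)(1+\alpha\mu+c)\le1+\alpha\mu+7c.$$

Telescoping the normalizing constants of $q_t$ gives
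$$\sum_tg_t(a^*)-\log n\le\log\Big(\frac1n\sum_ae^{\sum_tg_t(a)}\Big)=\sum_t\log\sum_aq_t(a)e^{g_t(a)}.$$
Since $\sum_aq_t(a)\|a\|^2_{Q_t^{-1}}=d$, Jensen's inequality gives $\sum_aq_t(a)c_t(a)\le\sigma\alpha^pd^{p/2}=(\log n)/T$. Apply $\log w\le w-1$ to the right side of the display, take expectations, and use (3):
$$\alpha T\mu(a^*)-\log n\le\alpha\,\mathbb E\sum_t\mu(x_t)+7\log n.$$
That is, $\alpha\,\mathbb ER_T\le8\log n$. ∎

## 3 Conclusion

The action-set-dependent regret bound of [TSJ25] follows from one running sum per arm and one fixed threshold. Inequality (2) replaces the robust estimation theory, and a slowly decreasing step size replaces the phases. For the worst-case dependence on the dimension, the same inequality suffices without designs or confidence intervals. These arguments do not narrow the gap, for $\epsilon<1$, to the lower bound $\Omega\big(d^{\frac{2\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}\big)$ of [TSJ25].

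## A Proof of Theorem 2 (Regret Bound for MED-PE)

**The algorithm.** In phase $\ell$, MED-PE has an active set $\mathcal A_\ell$, starting from $\mathcal A_1=\mathcal A$. Put
$$\varepsilon_\ell=2^{-\ell},\qquad L_\ell=\log(2\ell^2|\mathcal A_\ell|T),\qquad\kappa_\ell=\big((1+\upsilon)M_{\mathcal A_\ell}\big)^{1/p}.$$
The algorithm draws $\tau_\ell=\lceil(32\kappa_\ell/\varepsilon_\ell)^{p/\epsilon}L_\ell\rceil$ arms from $\lambda_{\mathcal A_\ell}$ and forms the estimates $Z_i(a)$ of Lemma 1. Their truncated mean is
$$W(a)=\frac1{\tau_\ell}\sum_{i\le\tau_\ell}B_i\,\psi\big(Z_i(a)/B_i\big),\qquad B_i=\kappa_\ell(4i/L_\ell)^{1/p}.$$
It chooses $\widehat\theta_\ell$ to minimize $\max_{a\in\mathcal A_\ell}|a^\top\theta-W(a)|$. It then applies the rule of Lemma 3 with $\widehat\mu_\ell(a)=a^\top\widehat\theta_\ell$ and $r_\ell=\varepsilon_\ell$.

We have made two details of [TSJ25] explicit. The phase length is rounded up, and $B_i$ is the truncation level of [BCL13] for the moment bound $4\kappa_\ell^p$ used in [TSJ25, Appendix A.1]. For the analysis, we let the phases continue when one arm remains, and we complete the last phase beyond round $T$ with zero noise. Neither convention changes $R_T$.

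**Gaps in each phase.** Condition on the start of phase $\ell$, fix $a\in\mathcal A_\ell$, and write $\tau=\tau_\ell$. Let $\bar Z$ be the common conditional mean of the $Z_i(a)$, and put $w_i=B_i/B_\tau=(i/\tau)^{1/p}\le1$. Here $\mathbb E_i$ conditions on everything before the $i$-th pull of the phase. Jensen's inequality, (2) and Lemma 1 give
$$\mathbb E_ie^{\pm w_i\psi(Z_i(a)/B_i)}\le\big(\mathbb E_ie^{\pm\psi(Z_i(a)/B_i)}\big)^{w_i}\le\exp\big(\pm\bar Z/B_\tau+w_iL_\ell/i\big).$$
Since $\sum_{i\le\tau}w_i/i\le p\le2$, iterating yields $\mathbb E\exp\big(\pm\tau(W(a)-\bar Z)/B_\tau\big)\le e^{2L_\ell}$. By Markov's inequality, except with probability $2e^{-2L_\ell}$,
$$|W(a)-\bar Z|\le4L_\ell B_\tau/\tau\le16\kappa_\ell(L_\ell/\tau)^{\epsilon/p}\le\varepsilon_\ell/2.$$
Summed over the active arms, the failure probability is at most $1/(2\ell^2T)$. Summed over phases, it is at most $1/T$.

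Suppose no failure occurs. Then $|W-\mu|\le\varepsilon_\ell/2+\zeta$ on $\mathcal A_\ell$. Since $\theta^*$ is a candidate in the fit, the triangle inequality gives $|\widehat\mu_\ell-\mu|\le\varepsilon_\ell+2\zeta$ there. By Lemma 3, every arm played in a phase $\ell\ge2$ has gap at most $12\varepsilon_\ell+8\zeta$. The same holds for $\ell=1$, because all gaps are at most $2$.

**Summing over rounds.** Let $\kappa=(1+\upsilon)^{1/p}m$, and let round $t\le T$ lie in phase $\ell=\ell(t)$. Then $\ell\le T$, so $L_j\le3L$ for $j\le\ell$. Summing a geometric series with ratio $2^{p/\epsilon}\ge4$ gives
$$t\le\sum_{j\le\ell}\tau_j\le\ell+4L\,(32\kappa/\varepsilon_\ell)^{p/\epsilon}.$$
One of the two terms on the right is at least $t/2$. Therefore
$$\varepsilon_{\ell(t)}\le2^{-t/2}+32\kappa(8L/t)^{\epsilon/p},\qquad\text{and so}\qquad\sum_{t\le T}\varepsilon_{\ell(t)}\le3+182\Lambda.$$
The failure event contributes at most $2$ to the expected regret. Hence
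$$\mathbb ER_T\le38+2184\Lambda+8T\zeta.$$
If $m\ge1/2$, then $38\le76\Lambda$ and the theorem follows. If $m<1/2$, the last claim of Lemma 1 gives $\|\mu\|_\infty\le2\zeta$, so every policy has $R_T\le4T\zeta$. ∎
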